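# Global convergence rate of IRLS for sparse recovery: matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iteratively re-weighted least squares (IRLS) converges quadratically near a sparse solution when its weights come from a Gaussian mixture model. We ask what any choice of weights can achieve far from the solution. Let the sensing matrix have $n$ columns and satisfy the null space property with constant $\gamma\le1/48$, at an order that is a large constant multiple of the sparsity $k$. We construct a Gaussian scale mixture rule that reaches relative $\ell_1$ error $\delta$ in $O((\gamma^2n+k)^{1/3}\log^{2/3}(1/\delta)+\log(1/\delta))$ iterations. We then show that every deterministic rule which sees the data only through its iterates needs, in the worst case, a constant times $Q=(\gamma^2n)^{1/3}\log^{2/3}(1/\delta)$ iterations whenever $Q\le k\le\gamma^2n/Q$. In this range the two bounds match, and the optimal number of correct digits after $t$ iterations is of order $t^{3/2}/(\gamma\sqrt n)$. Polynomial lower bounds are also proved for randomized rules with inexact solves, for deterministic rules with arbitrarily centered solves, and for deterministic rules for $\ell_p$-minimization.**

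***Index Terms*—Compressed sensing, Gaussian scale mixtures, iteratively re-weighted least squares, null space property, oracle complexity, support detection.**

## I. Introduction

Iteratively re-weighted least squares (IRLS) looks for a sparse solution of a linear system in $n$ unknowns by minimizing a sequence of weighted Euclidean norms. To design such a method is to design the rule that turns past iterates into new weights.

The classical rules imitate the $\ell_\tau$-norm. Under a null space property (NSP) they converge locally with order $2-\tau$ [2], [3]. Ravazzi and Magli [1] allowed the weights to depend on the whole iterate and on its history, through a two-state Gaussian scale mixture (GSM) with learned variances. They obtained local quadratic convergence under the NSP. Their theorem does not bound the time needed to reach the region of fast convergence, although this transient is short in their experiments.

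The known global guarantees under the NSP are much slower. For $\ell_1$ weights they allow a number of iterations per digit proportional to $n$ [4], [5]. Rules developed for flow and regression problems need about $n^{1/3}$ iterations times a power of the inverse accuracy [7]–[9]. These results leave open whether a better model for the weights could remove the dependence on $n$, or make the convergence faster than linear from the start.

We answer both questions. Let $\gamma$ be the NSP constant, $k$ the sparsity and $\delta$ the target relative error, and put
$$Q=(\gamma^2n)^{1/3}\log^{2/3}(1/\delta).$$
Suppose that $\gamma\le1/48$, that the NSP has order $2^{15}k$, and that $Q\le k\le\gamma^2n/Q$. We prove that the best deterministic re-weighting rule needs $\Theta(Q)$ iterations in the worst case (Corollary 1). The upper bound is attained by a GSM rule that combines support detection with growing variances (Theorem 1). Its cost is sublinear in the number of digits. The lower bound holds for every $\gamma\in(0,1)$, and for rules with unlimited memory and computation (Theorem 2). In particular, no deterministic mixture model for the weights avoids a transient of order $n^{1/3}$ under the NSP alone.

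We also show that a polynomial transient survives randomization when the solves are inexact (Theorem 3). For deterministic rules it survives arbitrary shifts of the least squares problems (Theorem 4). The same construction gives lower bounds for $\ell_p$-minimization (Theorem 5). All the lower bounds are worst-case statements about methods that access the data only through least squares solves. They make no claim about Gaussian sensing matrices.

### A. Outline of the paper

Section II defines the problem and the class of rules. Section III explains the two main ideas and discusses earlier work. The algorithm is given in Section IV and the theorems in Section V. Section VI lists what remains open. All proofs are in the Appendix.

### B. Notation and preliminary definitions

For $S\subseteq[n]$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We write $\|x\|_w^2=\sum_iw_ix_i^2$. The map $H_k$ keeps $k$ entries of largest magnitude and sets the others to zero. The letters $c,C$ denote positive absolute constants, which may change between statements.

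We use the following form of Kashin's theorem.

**Fact 1** ([15], [16])**.** *There is an absolute constant $\kappa\ge1$ such that, for every even $B$, some subspace $E\subset\mathbb R^B$ of dimension $B/2$ satisfies*
$$\|q\|_2\le\kappa\|q\|_1/\sqrt B\qquad\text{for all }q\in E\cup E^\perp. \tag{1}$$

## II. The sparse recovery problem

### A. Sparse signal reconstruction

We observe $y=Ax^\star$, where $A\in\mathbb R^{m\times n}$. The feasible set is $\mathcal F=x^\star+\ker A$.

**Definition 1.** *The matrix $A$ has the NSP of order $K$ with constant $\gamma\in(0,1)$ if $\|h_S\|_1\le\gamma\|h_{S^c}\|_1$ whenever $h\in\ker A$ and $|S|\le K$.*

For $1\le k\le K$, let $\mathcal P(n,k,K,\gamma)$ be the class of pairs $(A,x^\star)$ in which $A$ has this property and $x^\star$ has at most $k$ nonzero entries. For such a pair, $x^\star$ is the unique minimizer of the $\ell_1$-norm on $\mathcal F$ [2]. Throughout the paper,
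$$d=\gamma^2n,\qquad \bar d=d+k.$$

### B. Re-weighting rules

A *solve* with weights $w\in(0,\infty)^n$ returns
$$x(w)=\arg\min_{x\in\mathcal F}\|x\|_w .$$

**Definition 2.** *A deterministic re-weighting rule computes $x^{(t)}=x(w^{(t)})$ for $t=1,\dots,T$, where $w^{(t)}$ is an arbitrary function of $x^{(1)},\dots,x^{(t-1)}$. It then returns an estimate $\widehat x$, which is an arbitrary function of all the iterates. These functions may depend on $n,k,K,\gamma,T$. A randomized rule may also use random numbers that are independent of the instance.*

This definition covers classical IRLS with any smoothing schedule and the three GSM methods of [1]. The ratio between weights is not restricted. The only restriction is that $A$ and $y$ enter through the solves. Some such restriction is necessary, because a method that reads $A$ and $y$ can solve the linear program without any re-weighting.

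## III. Support detection and the cost of a digit

### A. Basic idea: one budget for all scales

Suppose that a set $\Gamma$ of detected indices has been given a large variance, and let $\sigma=\|x^\star_{\Gamma^c}\|_1$ be the undetected mass. We will see that $O(1+(\sigma/\epsilon)^{2/3})$ solves suffice to find a feasible point which, outside $\Gamma$, is the sum of two vectors. One has $\ell_1$-norm $O(\sigma)$ and the other has $\ell_2$-norm $O(\epsilon)$. We then enlarge $\Gamma$, halve $\epsilon$ and repeat.

A bound $\sigma_j/\epsilon_j=O(\sqrt d)$ for each phase $j$ would give a cost of $d^{1/3}$ per digit. However, difficult phases produce kernel vectors that are large on different parts of the support. Applying the NSP to a random combination of these vectors gives the stronger estimate
$$\sum_j(\sigma_j/\epsilon_j)^2=O(\bar d).$$
All the phases therefore share one budget. By Hölder's inequality, $J$ of them cost $O(J+\bar d^{1/3}J^{2/3})$ solves.

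### B. Hiding the support

For the lower bound we arrange the coordinates in a ladder of groups, each containing one entry of the support. On this ladder a solve reduces to a tridiagonal quadratic problem. When the $t$-th weight vector is announced, the $t$-th group can be tuned so that one off-diagonal coefficient vanishes. The iterate is then zero on all later groups.

With about $T$ groups of $n/T$ coordinates, the NSP allows the signal to decay along the ladder over a length of order $\gamma\sqrt{n/T}$. Thus $T$ solves gain only about $T^{3/2}/(\gamma\sqrt n)$ digits.

### C. Relation to prior literature

A global linear rate under the NSP was proved by Kümmerle, Mayrink Verdun and Stöger [4]. Versions for robust regression and low-rank matrices appear in [5] and [6]. Experiments in [4] and [6] show dimension-dependent behavior for adversarial starting weights. The authors of [5] conjecture that a different smoothing gives about $\sqrt n\log n$ iterations per digit, and suggest that the least squares initialization may weaken the dependence on $n$. Theorem 2 limits the gain from any smoothing and any initialization.

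The exponent $1/3$ originates in the work of Christiano *et al.* [7] and was brought to regression in [8]. Our inner variance update and its energy inequality (Lemma 1) are those of Ene and Vladu [9], applied outside the detected set. Lemma 2 adapts the width argument of [7], [9]. The two base variances come from [1], and the idea of releasing a detected support also appears in [11]. The new ingredient in the upper bound is the shared budget of Lemma 3, together with the rule for enlarging $\Gamma$ that makes it applicable.

The lower bounds use the resisting oracle method [12] and a chain in the spirit of [13]. Related bounds for ball optimization oracles concern general convex functions [14]. We know of no earlier polynomial lower bound that holds for every choice of least squares weights.

## IV. GSM based IRLS with growing variances

Coordinate $i$ is modeled as a centered Gaussian with variance $v_i$, so its weight is $1/v_i$. Each trial starts from a two-state model, with variance $\beta$ on the detected set and $\alpha_j$ elsewhere. The trial then raises the variances of those undetected coordinates that the model explains poorly.

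**Algorithm 1** (input: $k$ and $\gamma$)

1. Set $x^0=x(\mathbf 1)$. If $x^0=0$, return $0$. Otherwise set $\epsilon_0=\|x^0\|_2$, $\beta=16\|x^0\|_1^2$ and $\Gamma_0=\Gamma_1=\emptyset$.
2. For each phase $j=1,2,\dots$, set $\epsilon_j=2^{-j}\epsilon_0$ and $\alpha_j=\epsilon_j^2$, and perform Steps 3 and 4.
3. *Estimation.* For $\rho=1,2,4,\dots$, run the following trial until one succeeds. Put $M=\rho\epsilon_j$, $v_i=\beta$ for $i\in\Gamma_j$, and $v_i=\alpha_j$ for $i\notin\Gamma_j$. Repeat at most $\lfloor6\rho^{2/3}\rfloor$ times:
   - compute $x=x(1/v)$ and $\mathcal E=\sum_ix_i^2/v_i$;
   - if $\mathcal E\le1$, the trial succeeds, and we set $x^j=x$ and $\rho_j=\rho$;
   - otherwise put $u_i=Mx_i/(v_i\mathcal E)$, and replace $v_i$ by $v_i\max\{1,u_i^2\}$ for every $i\notin\Gamma_j$.
4. *Support detection.* Form $\Gamma_{j+1}$ by adding to $\Gamma_j$ the indices of the $\lfloor k\rho_j^2/\bar d\rfloor$ entries of $x^j$ outside $\Gamma_j$ that are largest in magnitude. The current estimate becomes $\widehat x=H_k(x^j)$.

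This is a rule in the sense of Definition 2. Apart from the solves, it uses only entrywise operations, sums and sorting.

## V. Theoretical results

### A. The optimal global rate

**Theorem 1** (Global convergence)**.** *Let $\gamma\le1/48$, $K\ge2^{15}k$ and $(A,x^\star)\in\mathcal P(n,k,K,\gamma)$. For every $\delta\in(0,1/2]$, after at most*
$$C\left(\bar d^{\,1/3}\log^{2/3}(1/\delta)+\log(1/\delta)\right)$$
*solves, and at all later times, Algorithm 1 satisfies $\|\widehat x-x^\star\|_1\le\delta\|x^\star\|_1$.*

No assumption is made on the dynamic range of the signal. For $C\bar d^{1/3}\le t\le\bar d$, the theorem bounds the relative error after $t$ solves by $\exp(-ct^{3/2}/\sqrt{\bar d})$.

**Theorem 2** (Lower bound)**.** *Let $\gamma\in(0,1)$, $T\ge1$, $4T\le k\le K$ and $KT\le cd$. Fix a deterministic rule that makes $T$ solves.*

*(i) There is a pair in $\mathcal P(n,k,K,\gamma)$, with $m\le2n/3$ and $x^\star\ne0$, for which*
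$$\|\widehat x-x^\star\|_1\ge\tfrac34\exp\!\left(-CT^{3/2}/\sqrt d\right)\|x^\star\|_1 .$$

*(ii) If also $T\le cd^{1/3}$, the pair can be chosen so that the nonzero entries of $x^\star$ lie in $[1,2]$, all $T$ iterates vanish on three quarters of its support, and $\|\widehat x-x^\star\|_1\ge\frac34\|x^\star\|_1$.*

The local analysis in [1] takes place within a distance of $x^\star$ smaller than its least nonzero entry. By part (ii), the iterates of any deterministic rule can be kept outside this region for $cd^{1/3}$ steps, even when the dynamic range is at most two.

**Corollary 1** (Optimal rate)**.** *Let $\gamma\le1/48$, $K=2^{15}k$, $\delta\in(0,1/2]$ and $Q=d^{1/3}\log^{2/3}(1/\delta)$. Assume $Q\le k\le d/Q$. The least number of solves with which a deterministic rule can guarantee relative $\ell_1$ error $\delta$ on $\mathcal P(n,k,K,\gamma)$ lies between $cQ$ and $CQ$.*

For $k$ of order $\sqrt d$, this covers all accuracies down to $\exp(-cd^{1/4})$.

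### B. Larger classes of methods

Call a solver *$\eta$-accurate* if, given $w$, it returns some $x\in\mathcal F$ with $\|x-x(w)\|_w\le\eta\|x(w)\|_w$. The choice of $x$ may depend on the instance and on the iteration number.

**Theorem 3** (Randomized rules)**.** *Let $\gamma\in(0,1)$, $k\le K$, $\eta\in(0,1/2]$ and $T\ge1$, with*
$$T\log(n/\eta)\le c\min\{k,\ d^{1/3},\ d/K\}.$$
*There are a distribution on $\mathcal P(n,k,K,\gamma)$, with nonzero $x^\star\in\{0,1\}^n$, and an $\eta$-accurate solver with the following property. Every randomized rule making $T$ calls to this solver has $\|\widehat x-x^\star\|_1\ge\frac12\|x^\star\|_1$ with probability at least $9/10$.*

A *centered solve* returns $\arg\min_{x\in\mathcal F}\|x-\bar x\|_w$, where the rule chooses both $w$ and $\bar x$. Projected gradient steps, with or without momentum, have this form. So do Newton steps on $\mathcal F$ for separable objectives with positive second derivatives.

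**Theorem 4** (Centered solves)**.** *Let $n$ be even, $\gamma\in(0,1)$, $1\le T\le cd^{1/4}$ and $5T^2\le k\le K\le cd$. Every deterministic rule making $T$ centered solves has $\widehat x\neq x^\star$ and $\|\widehat x-x^\star\|_1\ge\frac12\|x^\star\|_1$ on some pair in $\mathcal P(n,k,K,\gamma)$ with $m\le2n/3$.*

Here the order of the NSP may be proportional to $n$.

**Theorem 5** ($\ell_p$-minimization)**.** *Let $p\in[1,\infty]\setminus\{2\}$ and $e(p)=|p-2|/(2p+|p-2|)$, with $e(\infty)=1/3$. If $1\le T\le cn^{e(p)}$, then no deterministic rule making $T$ solves returns, for every consistent system, a feasible point whose $\ell_p$-norm is at most twice the minimum.*

Thus the exponent $1/3$ obtained in [9] for $p=1$ and $p=\infty$ is optimal among deterministic re-weighting rules. For other $p$, the exponent $e(p)$ is the one in the upper bound of [10], whose method uses more general linear systems.

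## VI. Concluding remarks

In the range of Corollary 1, the best worst-case error of deterministic IRLS after $t$ solves is $\exp(-\Theta(t^{3/2}/(\gamma\sqrt n)))$, and a GSM rule with support detection attains it. The constants $1/48$ and $2^{15}$ have not been optimized, and we make no claim about practical running times.

Three questions remain open. We do not know the exact rate when $k$ is much larger than $d/Q$. We do not know whether the exponent $1/4$ in Theorem 4 is sharp. Finally, our lower bounds do not cover rules that are randomized and also receive exact solves.

## Appendix

### A. Algorithm 1: Global convergence

Assume the hypotheses of Theorem 1. If $x^\star=0$ the algorithm returns it at once, so let $x^\star\ne0$. Then $0\notin\mathcal F$, and every energy $\mathcal E$ is positive. Put $S=\operatorname{supp}(x^\star)$ and $\sigma_j=\|x^\star_{\Gamma_j^c}\|_1$. Since $x^0$ minimizes the $\ell_2$-norm on $\mathcal F$ and $x^\star$ minimizes the $\ell_1$-norm,
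$$\epsilon_0\le\|x^\star\|_2\le\|x^\star\|_1\le\sqrt\beta/4 .\tag{2}$$

The first two lemmas concern a single trial, and we omit the index $j$. Let $\Delta=\sum_{i\notin\Gamma}(v_i-\alpha)$ be the variance added so far in that trial.

**Lemma 1.** *At every solve of a trial, $\mathcal E\Delta\le M^2$.*

*Proof:* Let primes denote the values at the next solve. If $v_i$ changes, then $v_i'=v_iu_i^2$. Since $x_i=\mathcal Ev_iu_i/M$,
$$x_i^2\left(\frac1{v_i}-\frac1{v_i'}\right)=\frac{\mathcal E^2}{M^2}(v_i'-v_i).$$
The point $x$ is feasible for the next solve, so
$$0<\mathcal E'\le\mathcal E\left(1-\mathcal E(\Delta'-\Delta)/M^2\right).$$
Hence $M^2/\mathcal E'\ge M^2/\mathcal E+\Delta'-\Delta$. The claim follows because $\Delta=0$ at the start. ∎

**Lemma 2.** *A trial with $M\ge2\sigma$ succeeds.*

*Proof:* Put $\tau=\rho^{2/3}\ge1$, and suppose that all $\lfloor6\tau\rfloor$ solves have $\mathcal E>1$. Optimality of $x$ gives $\sum_ix_i(x_i-x_i^\star)/v_i=0$, that is, $\langle u,x^\star\rangle=M$. By the Cauchy–Schwarz inequality and (2),
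$$|\langle u_\Gamma,x^\star\rangle|\le\frac{M\|x^\star\|_2}{\sqrt{\mathcal E\beta}}\le\frac M4 .$$
With $r_i=\max\{1,|u_i|\}$, every update therefore satisfies
$$\sum_{i\notin\Gamma}|x_i^\star|(r_i-1)\ge\frac{3M}4-\sigma\ge\frac M4 .\tag{3}$$

Consider the $\lfloor6\tau\rfloor-1$ updates that precede the last solve. After them, Lemma 1 gives $\Delta<M^2=\tau^3\alpha$.

An update in which some $i\notin\Gamma$ has $r_i>1+\tau$ raises $\Delta$ by more than $\tau^2\alpha$. There are fewer than $\tau$ such updates.

In each of the other updates, concavity of the logarithm gives $r_i-1\le\tau\log r_i/\log(1+\tau)$ for all $i\notin\Gamma$. For fixed $i\notin\Gamma$, the product of the factors $r_i^2$ over all the updates considered is $v_i/\alpha\le1+\tau^3\le(1+\tau)^3$. So the sum of $r_i-1$ over the other updates is at most $3\tau/2$. By (3), their number is at most
$$\frac{3\tau\sigma/2}{M/4}\le3\tau .$$

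We conclude that $\lfloor6\tau\rfloor-1<4\tau$, which is false for $\tau\ge1$. ∎

Every phase therefore ends, and
$$\rho_j=1\quad\text{or}\quad\rho_j<4\sigma_j/\epsilon_j .\tag{4}$$

We next record two properties of $x^j$. At the successful solve, write $x^j_{\Gamma_j^c}=a+b$, where $a$ contains the entries with $v_i\ge2\alpha_j$ and $b$ contains the others. The variances of the entries in $a$ sum to at most $2\Delta$. Lemma 1 and $\mathcal E\le1$ give
$$\|a\|_1\le\sqrt{2\Delta\mathcal E}\le\sqrt2\rho_j\epsilon_j,\qquad\|b\|_2\le\sqrt2\epsilon_j .\tag{5}$$
If $\rho_j=1$ we absorb $a$ into $b$, and otherwise we use (4). In both cases,
$$x^j_{\Gamma_j^c}=a^j+b^j,\qquad\|a^j\|_1\le6\sigma_j,\qquad\|b^j\|_2\le2\epsilon_j .\tag{6}$$

Let $s=k\rho_j^2/\bar d$. Deleting the $\lfloor s\rfloor$ largest entries of the vector $a$ in (5) leaves entries of size at most $\|a\|_1/s$. Their squared norm is thus at most $\|a\|_1^2/s\le2\epsilon_j^2\bar d/k$. Step 4 deletes the largest entries of $a+b$, which is at least as effective. Therefore
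$$\|x^j_{\Gamma_{j+1}^c}\|_2\le2\epsilon_j\sqrt{\bar d/k}.\tag{7}$$
Both (6) and (7) also hold for $j=0$, with $a^0=0$ and $b^0=x^0$.

**Lemma 3** (Shared budget)**.** *For every $J\ge1$,*
$$\sum_{j=1}^J(\sigma_j/\epsilon_j)^2\le2^{10}\bar d\qquad\text{and}\qquad|\Gamma_{J+1}|\le2^{14}k .$$

*Proof:* A phase with $\rho_j=1$ adds no index, because $k<\bar d$. By (4), any other phase adds at most $16k(\sigma_j/\epsilon_j)^2/\bar d$ indices. So the first inequality implies the second. We argue by induction on $J$, starting from $\Gamma_1=\emptyset$. We may therefore assume that $\Lambda=S\cup\Gamma_J$ has at most $K$ elements.

Partition $S$ into the sets $S_j=S\cap(\Gamma_{j+1}\setminus\Gamma_j)$ for $1\le j<J$, and $S_J=S\setminus\Gamma_J$. Put $\zeta_j=\|x^\star_{S_j}\|_1/\epsilon_j$. Then $\sigma_j/\epsilon_j=\sum_{l=j}^J2^{j-l}\zeta_l$, and Young's convolution inequality gives
$$\Big(\sum_{j=1}^J(\sigma_j/\epsilon_j)^2\Big)^{1/2}\le2\|\zeta\|_2 .\tag{8}$$

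Let $h^j=x^j-x^\star\in\ker A$. Since $S_j$ is disjoint from $\Gamma_j$, inequality (7) for phase $j-1$ yields
$$\epsilon_j\zeta_j\le\|h^{j-1}_{S_j}\|_1+2\epsilon_{j-1}\sqrt{\bar d|S_j|/k}.$$
Multiply by $\zeta_j/\epsilon_{j-1}$, sum over $j$, and use $\sum_j|S_j|\le k$. This gives
$$\tfrac12\|\zeta\|_2^2\le\sum_{j=1}^J\frac{\zeta_j}{\epsilon_{j-1}}\|h^{j-1}_{S_j}\|_1+2\sqrt{\bar d}\,\|\zeta\|_2 .\tag{9}$$

Take independent uniform signs $\xi_j$, and consider the kernel vector
$$h=\sum_{j=1}^J\xi_j\frac{\zeta_j}{\epsilon_{j-1}}h^{j-1}.$$
For $i\in S_j$ we have $\mathbb E|h_i|\ge|\mathbb E\,\xi_jh_i|=\zeta_j|h_i^{j-1}|/\epsilon_{j-1}$. The sets $S_j$ are disjoint, so the sum in (9) is at most $\mathbb E\|h_S\|_1$. By the NSP, this is at most $\gamma\,\mathbb E\|h_{\Lambda^c}\|_1$.

On $\Lambda^c$ we have $h^{j-1}=a^{j-1}+b^{j-1}$. By (6), (8) and $a^0=0$, the vectors $a^{j-1}$ contribute at most
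$$6\sum_{j=2}^J\zeta_j\frac{\sigma_{j-1}}{\epsilon_{j-1}}\le12\|\zeta\|_2^2$$
to $\|h_{\Lambda^c}\|_1$. The vectors $b^{j-1}$ contribute, in expectation, at most
$$\sqrt n\,\Big(\mathbb E\Big\|\sum_j\xi_j\frac{\zeta_j}{\epsilon_{j-1}}b^{j-1}\Big\|_2^2\Big)^{1/2}\le2\sqrt n\,\|\zeta\|_2 .$$
Substituting in (9), and using $\gamma\sqrt n\le\sqrt{\bar d}$, we obtain $(\frac12-12\gamma)\|\zeta\|_2\le4\sqrt{\bar d}$. Hence $\|\zeta\|_2\le16\sqrt{\bar d}$, and (8) completes the induction. ∎

*Proof of Theorem 1:* Let $U=S\cup\operatorname{supp}H_k(x^j)$, where $j\ge1$. The vector $H_k(x^j)$ is a best $k$-term approximation of $x^j_U$, so $\|H_k(x^j)-x^\star\|_1\le2\|h^j_U\|_1$. By Lemma 3, $|U\cup\Gamma_j|\le K$ and $\sigma_j\le32\sqrt{\bar d}\,\epsilon_j$. The NSP and (6) then give
$$\|H_k(x^j)-x^\star\|_1\le2\gamma\left(6\sigma_j+2\sqrt n\,\epsilon_j\right)\le12\sqrt{\bar d}\,\epsilon_j .$$

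Let $J\ge1$ be the first phase at which the right side is at most $\delta\|x^\star\|_1$. The same bound holds in all later phases. By (4), phase $j$ uses at most $C(1+(\sigma_j/\epsilon_j)^{2/3})$ solves.

First consider the phases with $\epsilon_j>\|x^\star\|_1/\sqrt{\bar d}$. By (2), each costs at most $C(\|x^\star\|_1/\epsilon_j)^{2/3}$. This geometric series sums to at most $C\bar d^{1/3}$.

The number of remaining phases up to $J$ is some $J'\le\log_2(12/\delta)+2$. By Hölder's inequality and Lemma 3, they cost at most $C(J'+\bar d^{1/3}J'^{2/3})$. ∎

### B. Deterministic rules: Lower bound

Fix $L\le n/6$, and let $B$ be the largest even integer with $L(B+1)\le n$. Then $B>n/L-3\ge n/(2L)$. Take $E\subset\mathbb R^B$ from Fact 1 and fix a unit vector $g\in E$.

A *layout* consists of $L$ disjoint groups of $B+1$ coordinates. In group $l$, one coordinate $z_l$ is called the *spike*. The other $B$ coordinates, in a specified order, form the *block* $q_l$.

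Fix $\lambda\in(0,1]$ and $\theta\in[0,1]^L$. The *ladder* $\mathcal F$ is the set of vectors that vanish outside the groups and satisfy
$$q_l\in E,\qquad\langle g,q_l\rangle=\lambda^l(s_{l-1}-s_l),\qquad z_l=\lambda^l(s_l+\theta_ls_{l-1})\tag{10}$$
for $l=1,\dots,L$, with $s_0=1$ and some real $s_1,\dots,s_L$.

The blocks $q_l\in E$ can be chosen freely, and they determine $s$ and $z$. So $\mathcal F$ is an affine space of dimension $LB/2$, and it is the feasible set of a system with $m=n-LB/2$ rows. Setting all blocks to zero gives the $L$-sparse point $x^\star$, whose spikes are $\lambda^l(1+\theta_l)$.

**Lemma 4.** *Let $c_0=1/(512\kappa^2)$ and $H=\sum_{i=0}^{L-1}\lambda^i$. If $KL\le c_0d$ and $H^2L\le4c_0d$, then the ladder has the NSP of order $K$ with constant $\gamma$, and $m\le2n/3$.*

*Proof:* A kernel vector $h=(z,q)$ satisfies (10) with $s_0=0$. Hence
$$|z_l|\le2\sum_{j\le l}\lambda^{l-j}|\langle g,q_j\rangle|,\qquad\text{so}\qquad\|z\|_1\le2H\sum_j\|q_j\|_2 .$$
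For $|S|\le K$, inequality (1) gives
$$\|h_S\|_1\le(2H+\sqrt K)\sum_j\|q_j\|_2\le\frac{\kappa(2H+\sqrt K)}{\sqrt B}\|h\|_1 .$$
The last fraction is at most $5\kappa\gamma\sqrt{2c_0}\le\gamma/2$, which implies the NSP. Finally, $m<n/2+3L/2$ and $L\le n/512$. ∎

Given weights $w$, let $\omega_l$ be the weight of spike $l$. Using the weights of block $l$, define
$$R_l=\min\{\|q\|_w^2:\ q\in E,\ \langle g,q\rangle=1\}.$$
After minimizing over the blocks, a solve amounts to minimizing
$$\Phi(s)=\sum_{l=1}^L\lambda^{2l}\left[R_l(s_{l-1}-s_l)^2+\omega_l(s_l+\theta_ls_{l-1})^2\right],\qquad s_0=1.\tag{11}$$

**Lemma 5.** *If $\theta_t=R_t/\omega_t$, then $x(w)$ vanishes outside the first $t$ groups and has $s_l=0$ for all $l\ge t$. It does not depend on the layout or on the parameters $\theta_l$ of the later groups.*

*Proof:* The coefficient of $s_{t-1}s_t$ in (11) is $2\lambda^{2t}(\omega_t\theta_t-R_t)=0$. So $\Phi$ is the sum of a function of $s_1,\dots,s_{t-1}$ and a nonnegative quadratic form in $s_t,\dots,s_L$. The first part involves only groups $1,\dots,t$. The second is minimized at zero, and the corresponding later spikes and blocks vanish. ∎

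*Proof of Theorem 2:* Take $L=4T$, so that $KL\le c_0d$ when $c\le c_0/4$. For part (i), take $\lambda=1-1/H_1$, where $H_1=2\sqrt{c_0d/L}\ge2$. Then $H\le H_1$. For part (ii), take $\lambda=1$, so that $H=L$. In both cases Lemma 4 applies to every layout and every $\theta\in[0,1]^L$.

Fix the groups as sets. We specify their spikes and parameters one group at a time, listing each block in increasing order of index.

Suppose that groups $1,\dots,t-1$ have been specified and determine $x^{(1)},\dots,x^{(t-1)}$. Then they also determine $w^{(t)}$. Choose as spike $t$ a coordinate of group $t$ at which $w^{(t)}$ is largest. For these weights,
$$0<R_t\le\|g\|_{w^{(t)}}^2\le\omega_t ,$$
so we may set $\theta_t=R_t/\omega_t\in(0,1]$. By Lemma 5, $x^{(t)}$ is now determined, whatever is done with the later groups.

After $T$ steps, $\widehat x$ is determined. In each group $l>T$, set $\theta_l=1$ and choose as spike a coordinate where $|\widehat x_i|$ takes its least value, say $\mu$. The $\ell_1$ error in that group is at least $(2\lambda^l-\mu)+B\mu\ge2\lambda^l$. Therefore
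$$\|\widehat x-x^\star\|_1\ge2\lambda^T\sum_{l=1}^{3T}\lambda^l\ge\tfrac34\lambda^T\cdot2\sum_{l=1}^{4T}\lambda^l\ge\tfrac34\lambda^T\|x^\star\|_1 .$$

In part (i), $\lambda^T\ge e^{-2T/H_1}=\exp(-2T^{3/2}/\sqrt{c_0d})$. In part (ii), the spikes of $x^\star$ equal $1+\theta_l\in[1,2]$, and the iterates vanish on the last $3T$ groups. ∎

*Proof of Corollary 1:* From $d\ge kQ\ge Q$ we get $d\ge\log(1/\delta)$. Hence $Q\ge\log(1/\delta)\ge\log2$ and $k\le d/\log2$. Theorem 1 now gives the upper bound.

For the lower bound, let $T=\lfloor c'Q\rfloor$ with $c'$ a small absolute constant. If $T\ge1$, Theorem 2(i) applies and gives a relative error of at least $\frac34\sqrt\delta>\delta$. If $T=0$, it suffices to note that at least one solve is always needed. ∎

### C. Randomized rules: Lower bound

We use the ladder with $\lambda=1$ and $\theta=0$. Given weights $w$, call group $l$ *absorbing* if $R_l\le4\omega_l$. Let $x_{[r]}(w)$ minimize $\|x\|_w$ over the points of $\mathcal F$ that have $s_r=0$ and vanish after group $r$. This vector depends only on $w$ and on the layout of the first $r$ groups.

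**Lemma 6.** *If $\nu\ge1$ of the first $r$ groups are absorbing, then*
$$\|x_{[r]}(w)-x(w)\|_w^2\le5(4/5)^{\nu-1}\|x(w)\|_w^2 .$$

*Proof:* Let $s$ minimize (11), and let $\Phi_l$ be the sum of the terms of index at least $l$. Given $s_l$, the minimum of $\omega_ls_l^2$ plus the terms of index greater than $l$ has the form $Z_ls_l^2$, with $Z_l\ge\omega_l$. Minimizing $R_l(s_{l-1}-s_l)^2+Z_ls_l^2$ over $s_l$ gives
$$\Phi_l=\frac{R_lZ_l}{R_l+Z_l}s_{l-1}^2,\qquad\Phi_{l+1}\le Z_ls_l^2=\frac{R_l}{R_l+Z_l}\Phi_l .$$
At an absorbing group this yields $\Phi_{l+1}\le\frac45\Phi_l$ and $R_ls_{l-1}^2\le5\Phi_l$.

Let $l$ be the $\nu$-th absorbing group. Replacing $s_l,\dots,s_L$ by zero increases $\Phi$ by at most $5\Phi_l\le5(4/5)^{\nu-1}\Phi_1$. The resulting point is a competitor for $x_{[r]}(w)$. The claim follows from the identity $\|x-x(w)\|_w^2=\|x\|_w^2-\|x(w)\|_w^2$, valid for all $x\in\mathcal F$. ∎

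**Lemma 7.** *Let $I\subset[B]$ satisfy $|I|\le B/(4\kappa^2)$ and $\|g_I\|_2\le1/(8\kappa)$. Then some $q\in E$ has $q_I=0$, $\langle g,q\rangle=1$ and $\|q\|_2\le2$.*

*Proof:* Inside $\mathbb R^{I^c}$, the orthogonal complement of $E_0=\{q\in E:q_I=0\}$ is $\{p_{I^c}:p\in E^\perp\}$. So the projection of $g$ onto $E_0$ has norm $\min_{p\in E^\perp}\|(g-p)_{I^c}\|_2$. It suffices to show that this norm is at least $1/2$, for then a multiple of the projection is the required $q$.

Suppose that $\|(g-p)_{I^c}\|_2<1/2$ for some $p\in E^\perp$. Then $\|p_{I^c}\|_2\le3/2$. By (1), $\|p\|_2\le\frac12\|p\|_2+\kappa\|p_{I^c}\|_2$, so $\|p\|_2\le3\kappa$. It follows that
$$1=\langle g,g-p\rangle<\frac12+\frac{1+3\kappa}{8\kappa}\le1,$$
a contradiction. ∎

*Proof of Theorem 3:* Put $D=\lceil600\kappa^2\rceil$, $b=\lceil C_1\log(n/\eta)\rceil$ and $L=4DTb$, where $C_1$ is a large absolute constant. If $c$ is small, then $L\le k$ and Lemma 4 applies. Choose the layout uniformly at random on the first $L(B+1)$ coordinates.

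We first analyze an auxiliary process in which call $t$ is answered by $x_{[tb]}(w^{(t)})$. Condition on the random numbers of the rule and on the first $(t-1)b$ groups. Then $w^{(t)}$ is fixed, and the remaining groups are laid out uniformly on a pool of $n'\ge\frac34L(B+1)$ coordinates. Call the $\lceil n'/D\rceil$ pool coordinates of largest weight *heavy*.

Reveal the next $b$ groups one at a time. Together they use at most $n'/(3D)$ coordinates. Throughout this process, the proportion of heavy coordinates among the unused ones therefore stays between $1/(2D)$ and $4/D$.

For each of these groups, given the past, the spike is heavy with probability at least $1/(2D)$. Condition also on the spike, and let $I$ be the set of heavy positions in the block. Then $\mathbb E|I|\le4B/D$ and $\mathbb E\|g_I\|_2^2\le4/D$. By Markov's inequality, the hypotheses of Lemma 7 fail with probability at most $272\kappa^2/D\le1/2$.

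If these hypotheses hold and the spike is heavy, the vector from Lemma 7 meets only weights that are at most $\omega_l$. Hence $R_l\le4\omega_l$. Each group is thus absorbing with conditional probability at least $1/(4D)$.

By the Chernoff bound, at least $b/(8D)$ of the $b$ groups are absorbing, except with probability $e^{-b/(32D)}$. For large $C_1$ this probability is at most $n^{-2}$, and outside this event Lemma 6 shows that the answer is $\eta$-accurate.

Define the actual solver to return $x_{[tb]}(w^{(t)})$ when this is $\eta$-accurate, and $x(w^{(t)})$ otherwise. The actual and auxiliary processes agree with probability at least $1-1/n$.

In the auxiliary process, condition on the random numbers of the rule and on the first $Tb$ groups. Then $\widehat x$ is fixed. At least $3L/4$ spikes remain unrevealed, and each pool coordinate is one of them with probability $1/(B+1)$. Recall that $\|x^\star\|_1=L$.

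If $\|\widehat x\|_1\ge3L/2$, the error is at least $L/2$. Otherwise, by Markov's inequality, the $\ell_1$ mass of $\widehat x$ on the unrevealed spikes is at most $L/4$, except with probability $6/(B+1)$. The error is then again at least $L/2$. Since $L\le n/512$, we have $B\ge256$ and $n\ge512$. The total exceptional probability is below $1/10$. ∎

### D. Centered solves: Lower bound

*Proof of Theorem 4:* Take $E\subset\mathbb R^n$ from Fact 1. We construct the answers first and the instance afterwards.

Let $(w,\bar x)$ be query $t$, and suppose that $f_s,g_s,u_s$ and $\theta_s$ have been defined for $s<t$. Call a vector *admissible* if it is orthogonal to every $u_s$, and orthogonal in the $w$-weighted inner product to $\bar x$ and to every $f_s$ and $g_s$. These are fewer than $3T$ linear conditions.

Let $I$ be a set of $3T$ coordinates of largest weight. Choose an admissible unit vector $f_t$ supported in $I$. Choose an admissible unit vector $g_t\in E$ that vanishes on $I$ and is orthogonal to the earlier $g_s$. This is possible because it involves fewer than $7T\le n/2$ conditions. Put
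$$\theta_t=\frac{\|g_t\|_w^2}{\|f_t\|_w^2}\in(0,1],\qquad p_t=\sum_{s<t}(1+\theta_s)f_s+f_t+g_t .$$
Answer with the point $x^{(t)}$ of the affine hull of $p_1,\dots,p_t$ that is nearest to $\bar x$ in the norm $\|\cdot\|_w$. Define $u_t=\operatorname{diag}(w)(x^{(t)}-\bar x)$.

The vector $u_t$ is orthogonal to $p_s-p_t$ for $s\le t$. Moreover, $x^{(t)}$ equals $\mu(f_t+g_t)$, for some scalar $\mu$, plus a combination of the earlier $f_s$ and $g_s$. Admissibility and the disjoint supports of $f_t$ and $g_t$ give $\langle u_t,f_t\rangle=\mu\|f_t\|_w^2$ and $\langle u_t,g_t\rangle=\mu\|g_t\|_w^2$. Hence
$$\langle u_t,\theta_tf_t-g_t\rangle=0.\tag{12}$$

After $T$ answers, put $P=2T\sqrt{3T}$. Choose a $(T+1)$-sparse vector $f$ orthogonal to $u_1,\dots,u_T$, with $\|f\|_1=P$. Let $E'$ be the subspace of $E$ orthogonal to all $g_t$ and $u_t$. Define
$$x^\star_\pm=\sum_{t=1}^T(1+\theta_t)f_t\pm f,\qquad\mathcal F_\pm=\operatorname{aff}\{p_1,\dots,p_T,x^\star_\pm\}+E' .$$

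For $l>t$, both $p_l-p_t$ and $x^\star_\pm-p_t$ equal $\theta_tf_t-g_t$ plus a combination of $f$ and of vectors $f_s,g_s$ with $s>t$. By (12) and admissibility, $u_t$ is orthogonal to all directions of $\mathcal F_\pm$. Thus every answer is the exact centered solve for both instances.

The signals $x^\star_\pm$ have at most $3T^2+T+1\le k$ nonzero entries, and $\ell_1$-norm at most $2P$. Their $\ell_1$ distance is $2P$. For one of them, the error of $\widehat x$ is therefore at least $P$. Also $m\le n/2+2T\le2n/3$.

It remains to check the NSP. A kernel vector has the form $h=\sum_ta_t(p_t-x^\star_\pm)+e'$ with $e'\in E'$. Write $h=q+r$, where $q=\sum_ta_tg_t+e'\in E$. Then $\|q\|_2\ge\|a\|_2$. Since $\|p_t-g_t-x^\star_\pm\|_1\le2P$,
$$\|r\|_1\le2P\sqrt T\,\|a\|_2\le7T^2\|q\|_2 .$$
Put $\chi=\kappa(\sqrt K+7T^2)/\sqrt n$, which is at most $\gamma/2$ when $c$ is small. For $|S|\le K$, inequality (1) gives $\|q_S\|_1+\|r\|_1\le\chi\|q\|_1$. Hence $\|h_S\|_1\le\chi\|q\|_1$ and $\|h_{S^c}\|_1\ge(1-\chi)\|q\|_1$, which proves the NSP. ∎

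### E. $\ell_p$-minimization: Lower bound

*Proof of Theorem 5:* Take $c=1/(6\kappa)$, and first let $1\le p<2$. Use the ladder with $L=T$ and $\lambda=1$, choosing its groups against the rule as in the proof of Theorem 2. By Lemma 5, all the iterates lie in $\mathcal F'=\{x\in\mathcal F:s_T=0\}$. The rule therefore produces the same iterates, and the same output, on $\mathcal F$ and on $\mathcal F'$.

The point $x^\star\in\mathcal F$ has $\ell_p$-norm at most $2T^{1/p}$. On $\mathcal F'$ we have $\sum_l\langle g,q_l\rangle=1$. By Hölder's inequality and (1),
$$\|q_l\|_p\ge B^{1/p-1}\|q_l\|_1\ge B^{1/p-1/2}|\langle g,q_l\rangle|/\kappa .$$
So every point of $\mathcal F'$ has $\ell_p$-norm at least $B^{1/p-1/2}T^{1/p-1}/\kappa$. Using $B\ge n/(2T)$, the ratio of the two minima is at least
$$\frac{n^{(2-p)/(2p)}}{2\sqrt2\,\kappa\,T^{(2+p)/(2p)}}.$$
This exceeds $2$ when $T\le cn^{(2-p)/(2+p)}=cn^{e(p)}$. One output cannot be feasible and within a factor two of the minimum for both systems.

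Now let $p>2$, with conjugate exponent $p'$. For an affine space $\mathcal G$ not containing $0$, define
$$\mathcal G^\circ=\{u:\langle u,x\rangle=1\text{ for all }x\in\mathcal G\}.$$
Norm duality gives $\min_{\mathcal G^\circ}\|u\|_p=1/\min_{\mathcal G}\|x\|_{p'}$. By the Cauchy–Schwarz inequality, the solve on $\mathcal G^\circ$ with weights $1/w$ returns $\operatorname{diag}(w)x(w)/\|x(w)\|_w^2$, where $x(w)$ is the solve on $\mathcal G$. A rule acting on $\mathcal G^\circ$ can thus be simulated by a rule acting on $\mathcal G$.

Apply the first part, with exponent $p'$, to the simulating rule. The original rule then has the same iterates on $\mathcal F^\circ$ and $(\mathcal F')^\circ$, whose minimal $\ell_p$-norms differ by a factor greater than two. Since $e(p')=e(p)$, the proof is complete. ∎
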